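# Adaptive Sliced Wasserstein Distances: The Triangle Inequality Cancels Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Many variants of the sliced Wasserstein distance choose each projecting direction from what earlier projections have revealed. The goal is a metric that discriminates better than independent projections. We prove that the triangle inequality removes this advantage. Consider any randomized procedure that visits $T$ directions and reads the projected $p$-Wasserstein distance and all of its derivatives at each one. If the resulting distance satisfies the triangle inequality, then on every pair of measures it is bounded by the Lorentz $L^{p,1}$ norm of the best of $T$ input-independent projections. These are the directions that the procedure visits when its two inputs are equal. For $p=1$ the norm is the expectation, and the bound is attained for every $p$. For rotation-invariant distances, $T$ independent uniform directions suffice, up to a factor $e/(e-1)$. We also treat relaxed triangle inequalities, distances that are only estimated, and procedures that read the entire projected measures.

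## 1 Introduction

The sliced Wasserstein (SW) distance [3, 4] averages one-dimensional transport costs over uniformly random directions. It is a metric and is cheap to evaluate. In high dimension, however, most directions carry little information. A translation of length one in $\mathbb R^d$ changes a typical projection by about $d^{-1/2}$. The max sliced Wasserstein (Max-SW) distance [7] and its relatives [6, 13] address this by optimizing the directions. Their metricity proofs require a global optimum, whereas gradient methods come with local guarantees only [16].

Nguyen, Ren and Ho [14] proposed to define the distance through the search itself. Their Markovian sliced Wasserstein (MSW) distance averages over a Markov chain of directions, whose transitions may follow the gradient of the projected cost. The intended result is a metric that needs few projections and improves on independent ones. Their proof of the triangle inequality uses the same law of directions for all three pairs of measures, so it covers transitions that do not depend on the inputs. Other metricity results similarly use a fixed slicing law [18] or an exact supremum over a fixed family of laws [11, 13]. For the input-dependent energy-based distance, [12] proves the axioms other than the triangle inequality.

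This leaves the question behind [14] open. *Can any sequential rule, however it is designed, give a metric that is more discriminative than independent projections?*

For rules driven by projected costs and their derivatives, we show that it cannot. Memory, noise, higher derivatives and burn-in make no difference: a metric of this kind does no better than keeping the best of $T$ directions drawn without looking at the inputs. Usual oracle lower bounds [10, 17] exhibit some hard input. Our bound holds on every input, including translations, for which one gradient step finds a good direction.

The proof shows that the cost landscape of a pair of measures also occurs between the two ends of a chain whose links differ only on level sets of that landscape. Outside its level set, a link gives the procedure no information. The triangle inequality then transfers the difficulty of the links to the original pair.

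Adaptivity is known to be useless for linear problems in information-based complexity [1], and turnstile streaming algorithms reduce to linear sketches [9]. Those results rest on linearity, which sliced distances need not have. To our knowledge, no such limitation has been derived from the triangle inequality for sliced distances.

**Contribution.** The paper makes two contributions.

1. For cost-driven procedures, we prove a sharp bound that holds for every pair of measures, every order $p\ge1$ and every dimension $d\ge2$ (Theorem 1). A robust version shows that gaining a factor $\Lambda$ requires violating the triangle inequality by a factor $\Lambda$, up to estimation error (Theorem 2).
2. For procedures that read the entire projected measures, we prove that a rotation-invariant metric cannot guarantee a gain on any regular cost landscape. For $p=1$, mixing both inputs with a shared background removes every gain except that from the difference of the means (Theorem 3).

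**Organization.** Section 2 reviews sliced distances. Section 3 defines adaptive schemes and states the results. Section 4 applies them to high-dimensional examples and to MSW, and Section 5 concludes. The constructions and proofs are in the Appendices.

**Notation.** Throughout, $d\ge2$ and $1\le p<\infty$. The set $\mathcal P_p(\mathbb R^d)$ consists of the probability measures with finite $p$-th moment. We write $\mathcal U$ for the uniform law on $\mathbb S^{d-1}$ and $\theta\sharp\mu$ for the image of $\mu$ under $x\mapsto\theta^\top x$. For a random variable $Z\ge0$, set
$$\|Z\|_{p,1}=\int_0^\infty \mathbb P(Z>s)^{1/p}\,ds .$$
Then $\|Z\|_{1,1}=\mathbb EZ$, and $\|Z\|_{p,1}\le\frac q{q-p}(\mathbb EZ^q)^{1/q}$ for $q>p$ by Markov's inequality. If $Z\le Z'+\delta$, then $\|Z\|_{p,1}\le\|Z'\|_{p,1}+\delta$.

## 2 Background

**Wasserstein distance.** We use $W_p$ with the Euclidean ground metric. On the line, $W_p$ is the $L^p(0,1)$ distance between quantile functions, and $W_1$ is also the $L^1(\mathbb R)$ distance between distribution functions. The *profile* of $\mu,\nu\in\mathcal P_p(\mathbb R^d)$ is
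$$F_{\mu,\nu}(\theta)=W_p(\theta\sharp\mu,\theta\sharp\nu).$$
It is even and continuous, and
$$\sup_\theta|F_{\mu,\nu}(\theta)-F_{\mu',\nu'}(\theta)|\le W_p(\mu,\mu')+W_p(\nu,\nu').\tag{1}$$

**Sliced and max sliced Wasserstein distances.** These are defined by $\mathrm{SW}_p^p=\int F_{\mu,\nu}^p\,d\mathcal U$ and $\text{Max-SW}_p=\max F_{\mu,\nu}$. They satisfy $\mathrm{SW}_p\le\text{Max-SW}_p\le W_p$.

**Markovian sliced Wasserstein distance.** Given a Markov chain $\theta_1,\dots,\theta_T$, the definition in [14] is
$$\mathrm{MSW}^p_{p,T}(\mu,\nu)=\mathbb E\Big[\frac1T\sum_{t=1}^TF_{\mu,\nu}(\theta_t)^p\Big].$$
The variant iMSW draws $\theta_1\sim\mathcal U$ and normalizes $\theta_t+\eta\nabla F_{\mu,\nu}(\theta_t)$ to obtain $\theta_{t+1}$. Here the profile is extended homogeneously to $\mathbb R^d$, and we set the gradient to zero where it does not exist. The variant viMSW adds von Mises–Fisher noise to each step.

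**The best of $T$ independent projections.** Our benchmark is
$$B_{p,T}(F)=\int_0^\infty\min\{1,\;T\,\mathcal U(F>s)\}^{1/p}\,ds .$$
Let $\xi_1,\dots,\xi_T$ be independent and uniform. For $x\in[0,1]$, the number $1-(1-x)^T$ lies between $(1-1/e)\min\{1,Tx\}$ and $\min\{1,Tx\}$. Hence
$$\Big\|\max_{t\le T}F(\xi_t)\Big\|_{p,1}\le B_{p,T}(F)\le\Big(\frac e{e-1}\Big)^{1/p}\Big\|\max_{t\le T}F(\xi_t)\Big\|_{p,1}.\tag{2}$$

## 3 Adaptive Sliced Wasserstein Distances

Section 3.1 gives the definition and the main bound. Section 3.2 weakens the assumptions on the distance, and Section 3.3 gives the procedure more information.

### 3.1 Definitions and the Main Bound

Two functions have the same *germ* at $\theta$ if they agree on a neighbourhood of $\theta$. A germ determines the value and every derivative that exists.

**Definition 1.** A *scheme* with $T$ steps draws a random seed whose law does not depend on the inputs $\mu,\nu$. It then visits directions $\theta_1,\dots,\theta_T$, each a function of the seed and the earlier observations.

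- A *cost-driven* scheme observes the germ of $F_{\mu,\nu}$ at $\theta_t$.
- A *law-driven* scheme observes the germ of $\theta\mapsto(\theta\sharp\mu,\theta\sharp\nu)$ at $\theta_t$.

Finally, it reports a function $Y$ of the seed and all observations, which must satisfy $0\le Y\le\text{Max-SW}_p^p(\mu,\nu)$. For each input, the directions and $Y$ are assumed measurable in the seed. The *distance of the scheme* is
$$D(\mu,\nu)=(\mathbb EY)^{1/p}.$$

Any weighted average of the visited costs $F_{\mu,\nu}(\theta_t)^p$ is an admissible $Y$. Cost-driven schemes therefore include:

- the three MSW variants of [14], with or without burning and thinning;
- orthogonal slicing [19];
- randomly initialized runs of first-order optimizers for Max-SW, Max-K-SW and distributional SW [6, 7, 13];
- the importance sampling and Metropolis–Hastings versions of energy-based SW [12].

A cost-driven scheme sees the zero profile on every input of the form $(\rho,\rho)$. We call the directions $\theta^0_1,\dots,\theta^0_T$ that it then visits its *idle directions*. They depend only on the seed. We call $D$ *rotation invariant* if $D(R\sharp\mu,R\sharp\nu)=D(\mu,\nu)$ for all rotations $R$.

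**Theorem 1 (No gain from adaptivity).** *Suppose that the distance $D$ of a cost-driven scheme with $T$ steps satisfies the triangle inequality on $\mathcal P_p(\mathbb R^d)$. Then, for all $\mu,\nu\in\mathcal P_p(\mathbb R^d)$,*
$$D(\mu,\nu)\le\Big\|\max_{t\le T}F_{\mu,\nu}(\theta^0_t)\Big\|_{p,1}.\tag{3}$$
*If $D$ is also rotation invariant, then $D(\mu,\nu)\le B_{p,T}(F_{\mu,\nu})$.*

Theorem 1 is proved in Appendix B.1. For $p=1$ and rotation-invariant $D$, combining it with (2) gives
$$D(\mu,\nu)\le\frac e{e-1}\,\mathbb E\max_{t\le T}W_1(\xi_t\sharp\mu,\xi_t\sharp\nu).$$
Neither the constant nor the norm in (3) can be improved in general.

**Proposition 1 (Sharpness).**

*(i) For any input-independent random directions, $(\mathbb E\max_tF_{\mu,\nu}(\theta_t)^p)^{1/p}$ satisfies the triangle inequality. It is a metric if $\theta_1\sim\mathcal U$, and for $p=1$ it attains (3) on every pair.*

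*(ii) For every $p$ and $d\ge T$, there is a cost-driven scheme whose distance satisfies the triangle inequality and attains (3) on every pair. On some pair of distinct measures, this distance is at least $\frac12T^{1-1/p}\,(\mathbb E\max_tF_{\mu,\nu}(\theta^0_t)^p)^{1/p}>0$.*

The proof is in Appendix B.2. Thus, for $p=1$, among all cost-driven schemes that satisfy the triangle inequality and have given idle directions, the largest distance comes from a scheme that never adapts.

### 3.2 Relaxed Triangle Inequalities and Estimators

One could try to avoid Theorem 1 by accepting the triangle inequality up to a factor. One could also define a metric abstractly and use the adaptive procedure only to estimate it. The next result covers both options. A *cost-driven estimator* is a cost-driven scheme whose output $\widehat D$ may be any real number.

**Theorem 2 (Robust version).** *Let $\Lambda\ge1$ and $\varepsilon\ge0$. Let $D$ be any function on pairs in $\mathcal P_p(\mathbb R^d)$ such that $0\le D\le\text{Max-SW}_p$ and*
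$$D(\mu,\nu)\le\Lambda\big(D(\mu,\rho)+D(\rho,\nu)\big)\quad\text{for all }\mu,\nu,\rho .$$
*If $\Lambda>1$, assume also that $D$ is lower semicontinuous for $W_p$. Suppose that a cost-driven estimator with $T$ steps satisfies $|\widehat D-D|\le\varepsilon\,\text{Max-SW}_p$ with probability at least $3/4$ on every pair. Then, for all $\mu,\nu$, its idle directions satisfy*
$$\mathbb P\Big(\max_{t\le T}F_{\mu,\nu}(\theta^0_t)\ge\frac{D(\mu,\nu)}\Lambda-3\varepsilon\,\text{Max-SW}_p(\mu,\nu)\Big)\ge\frac12 .$$
*If $D$ is rotation invariant, the same event for $T$ independent uniform directions has probability at least $1/3$.*

The proof is in Appendix B.3. In particular, if $T$ adaptive projections suffice to estimate a metric, then $T$ non-adaptive projections already reach its value, up to the estimation error, with probability at least one half.

### 3.3 Reading the Projected Measures

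Law-driven schemes are much stronger. They see the one-dimensional transport plans and their derivatives in $\theta$. For compactly supported inputs, a single germ determines both measures, because their characteristic functions are analytic. A metric on all of $\mathcal P_p(\mathbb R^d)$ still cannot turn this information into a guaranteed gain.

Call $(\mu,\nu)$ *regular* if $\mu=(1-a)\mu_0+a\gamma$ and $\nu=(1-a)\nu_0+a\gamma$, where $0<a<1$, $\gamma=\mathcal N(0,I_d)$, and $\mu_0,\nu_0$ have smooth compactly supported densities. Regular pairs are dense for $W_p$.

**Theorem 3 (Law-driven schemes).** *Suppose that the distance $D$ of a law-driven scheme with $T$ steps is rotation invariant and satisfies the triangle inequality on $\mathcal P_p(\mathbb R^d)$.*

*(i) For every regular pair $(\mu,\nu)$,*
$$\inf\{D(\mu',\nu'):F_{\mu',\nu'}=F_{\mu,\nu}\}\le B_{p,T}(F_{\mu,\nu}).$$

*(ii) If $p=1$, then for all $\mu,\nu\in\mathcal P_1(\mathbb R^d)$, with means $m_\mu$ and $m_\nu$,*
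$$\inf_{0<\varepsilon<1,\ \rho\in\mathcal P_1(\mathbb R^d)}\frac1\varepsilon D\big(\varepsilon\mu+(1-\varepsilon)\rho,\ \varepsilon\nu+(1-\varepsilon)\rho\big)\le B_{1,T}(F_{\mu,\nu})+2|m_\mu-m_\nu| .$$

The proof is in Appendix B.4. The rescaled quantity in (ii) does not depend on $\varepsilon$ or $\rho$ for $W_1$, $\mathrm{SW}_1$, $\text{Max-SW}_1$, or any integral probability metric. If $D$ has this property, (ii) bounds $D(\mu,\nu)$ itself.

**The mean is a real exception.** For $p=1$, draw $\theta_1\sim\mathcal U$ and report $Y=\max\{F_{\mu,\nu}(\theta_1),|m_\mu-m_\nu|\}$. The germ at $\theta_1$ determines both means, so this is a law-driven scheme. Its distance is a rotation-invariant metric, and it equals $\text{Max-SW}_1$ on translations under every shared background. Hence the mean term in (ii) cannot be dropped, and (i) cannot be made pointwise.

## 4 Applications

### 4.1 Low-Dimensional Differences

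In the spiked transport model [17], $\mu$ and $\nu$ are the laws of $X+Z$ and $X'+Z$. Here $X$ and $X'$ lie in a $k$-dimensional subspace $E$, and $Z\in E^\perp$ is independent of them. Coupling the two copies of $Z$ identically gives
$$F_{\mu,\nu}(\theta)\le|P_E\theta|\;\text{Max-SW}_p(\mu,\nu).\tag{4}$$
Translations satisfy (4) with $k=1$.

**Corollary 1.** *If (4) holds, then*
$$B_{p,T}(F_{\mu,\nu})\le C_p\sqrt{\frac{k+\log T}d}\;\text{Max-SW}_p(\mu,\nu).$$
*Consequently, for $k=o(d)$, a rotation-invariant cost-driven metric needs $T=e^{\Omega(d)}$ steps to recover a fixed fraction of Max-SW on even one such pair of distinct measures.*

### 4.2 Gradient-Based Markov Chains

Gradient ascent does not move on the zero profile, so its idle directions are just its starting points.

**Corollary 2.** *Suppose that a cost-driven scheme visits only $L$ uniformly distributed starting points on the zero profile. If its distance satisfies the triangle inequality, then $D(\mu,\nu)\le B_{p,L}(F_{\mu,\nu})$, whatever the number of steps. In particular, there is $d_0(p)$ such that iMSW violates the triangle inequality for all $d\ge d_0(p)$, $T\ge2$ and $\eta>0$.*

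For $p=L=1$ the bound reads $D\le\mathrm{SW}_1$. Thus Theorem 1 of [14] does not extend to the gradient transition, and no other local ascent rule can repair it while improving on $\mathrm{SW}_1$. Both corollaries are proved in Appendix B.5.

## 5 Conclusion

A sliced distance built from projected costs and their derivatives cannot both satisfy the triangle inequality and outperform the best of its idle projections, in the sense of (3). When a metric is required, keeping the best of $T$ independent projections is optimal for $p=1$ among rotation-invariant cost-driven schemes, up to a factor $e/(e-1)$. Any larger gain from such a Markov chain comes with a failure of the triangle inequality. Our results do not cover methods that build directions directly from sample points, such as [15]. They also use the triangle inequality on all of $\mathcal P_p(\mathbb R^d)$. For a $W_p$-continuous distance, this is equivalent by density to the triangle inequality on finite point clouds.

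---

# Supplement to "Adaptive Sliced Wasserstein Distances: The Triangle Inequality Cancels Adaptivity"

Appendix A constructs the intermediate measures to which the triangle inequality is applied. Appendix B proves the results of the main text.

## A Additional Materials

### A.1 Measures with Prescribed Projections

The first lemma is a finite-moment form of the range theorem for the Radon transform [8, 20]. Such perturbations also underlie the known failure of the Cramér–Wold theorem for restricted sets of directions [2]. We include a proof.

For an integer $r\ge1$, let $\lambda_r$ be the probability density proportional to $(1+|x|^2)^{-(d+r)/2}$. It has a finite $p$-th moment when $r>p$.

**Lemma 1.** *Let $g$ be a smooth real function on $\mathbb S^{d-1}\times\mathbb R$, supported in $|s|\le s_0$. Suppose that $g(-\theta,-s)=g(\theta,s)$ and that $\int s^lg(\theta,s)\,ds=0$ for all $\theta$ and $0\le l<r$. Then there is a real function $f$ such that $\theta\sharp(f\,dx)$ has density $g(\theta,\cdot)$ for every $\theta$, and*
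$$|f|\le C(d,r,s_0)\,\|g\|_{C^{2d+r+2}}\,\lambda_r .$$

*Proof.* By scaling, assume that the norm of $g$ is at most one. Put $\hat g(\theta,t)=\int e^{-its}g(\theta,s)\,ds$ and $H(\xi)=\hat g(\xi/|\xi|,|\xi|)$, with $H(0)=0$. The symmetry of $g$ gives $H(t\theta)=\hat g(\theta,t)$ for all real $t$. In particular, $H(-\xi)=\overline{H(\xi)}$.

Let $n=d+r+1$ and $|\alpha|\le n$. The function $\hat g$ and its derivatives in $\theta$ vanish to order $r$ at $t=0$. Hence
$$|\partial^\alpha H(\xi)|\le C|\xi|^{r-|\alpha|}\qquad(0<|\xi|\le2).$$
Integrating by parts $d+1$ times in $s$ gives $|\partial^\alpha H(\xi)|\le C|\xi|^{-d-1}$ for $|\xi|\ge1$.

Use a smooth dyadic partition to write $H=H_\infty+\sum_{m\ge0}H_m$. Here $H_\infty$ is supported in $|\xi|\ge1$, and $H_m$ in $2^{-m-1}\le|\xi|\le2^{-m+1}$. Integrate by parts $n$ times in each piece. The inverse Fourier transform $f$ of $H$ then satisfies
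$$|f(x)|\le C(1+|x|)^{-n}+C\sum_{m\ge0}2^{-m(d+r)}(1+2^{-m}|x|)^{-n}\le C(1+|x|)^{-d-r}.$$
So $f$ is real and integrable. The Fourier transform of $\theta\sharp(f\,dx)$ is $t\mapsto H(t\theta)=\hat g(\theta,t)$. ∎

### A.2 Embedding Displacement Fields

Let $\mathcal W$ be the space of smooth compactly supported functions $w$ on $\mathbb S^{d-1}\times(0,1)$ that satisfy $w(-\theta,z)=-w(\theta,1-z)$. It is closed under multiplication by smooth even functions of $\theta$. Write $[w](\theta)=\|w(\theta,\cdot)\|_{L^p(0,1)}$.

For a regular pair, let $u(\theta,\cdot)$ be the quantile function of $\theta\sharp\nu$ minus that of $\theta\sharp\mu$. The projected densities are positive and jointly smooth, so $u$ is smooth. Outside a fixed interval, both densities equal $a$ times the standard normal density, so $u$ has compact support. Reflecting the line gives the required symmetry. Therefore
$$u\in\mathcal W,\qquad[u]=F_{\mu,\nu}.\tag{5}$$

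**Lemma 2.** *For every finite set $\mathcal A\subset\mathcal W$ and every $\tau>0$, there are measures $\rho_w\in\mathcal P_p(\mathbb R^d)$, $w\in\mathcal A$, such that for all $w,w'\in\mathcal A$:*

*(a) $F_{\rho_w,\rho_{w'}}\le(1+\tau)[w'-w]$;*

*(b) $F_{\rho_w,\rho_{w'}}=[w'-w]$ if $w\cdot(w'-w)\equiv0$.*

*Proof.* We displace quantiles in groups of $r$ in a way that preserves their first $r-1$ power sums. To do so we change the constant term of a polynomial, a device familiar from the Prouhet–Tarry–Escott problem [5].

*Step 1: moving the roots.* Fix an odd integer $r>p$. All projections of $\lambda_r$ have the same smooth, positive, even density. Let $Q$ be the corresponding quantile function. Choose $I=[z_0,1-z_0]\subset(0,1)$ so that every $w\in\mathcal A$ is supported in $\mathbb S^{d-1}\times\operatorname{int}I$. For $z\in I$, set
$$q_i(z)=Q\Big(\frac{i-1+z}r\Big)\quad(1\le i\le r),\qquad P_z(x)=\prod_{i=1}^r\big(x-q_i(z)\big).$$
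For small $|t|$, uniformly in $z\in I$, the equation $P_z(x)=t$ has $r$ simple real roots $q_i(z)+t\,c_i(z,t)$. The functions $c_i$ are smooth, and $c_i(z,0)=1/P_z'(q_i(z))\ne0$. Hence
$$y=t\Big(\frac1r\sum_i|c_i(z,t)|^p\Big)^{1/p}$$
is smooth near $t=0$ and has positive derivative in $t$ there. Using $y$ as the parameter, write the roots as $X_1(z,y)<\dots<X_r(z,y)$ for $|y|\le y_0$. They are smooth and satisfy
$$\frac1r\sum_i|X_i(z,y)-q_i(z)|^p=|y|^p,\tag{6}$$
$$\sum_iX_i(z,y)^l=\sum_iq_i(z)^l\qquad(0\le l<r),\tag{7}$$
$$X_i(z,-y)=-X_{r+1-i}(1-z,y).\tag{8}$$
Identity (6) is the definition of $y$. Identity (7) follows from Newton's identities, since only the constant coefficient changes. For (8), note that $q_{r+1-i}(1-z)=-q_i(z)$. As $r$ is odd, $P_{1-z}(x)=-P_z(-x)$. So the roots for $(1-z,t)$ are the negatives of those for $(z,-t)$, and the two values of $y$ are opposite.

By (6), $\frac1r\sum_i|\partial_yX_i(z,0)|^p=1$. After decreasing $y_0$, integration in $y$ gives
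$$\frac1r\sum_i|X_i(z,y)-X_i(z,y')|^p\le(1+\tau)^p|y-y'|^p.\tag{9}$$

*Step 2: constructing the measures.* For small $\varepsilon>0$, define
$$Q^\varepsilon_w\Big(\theta,\frac{i-1+z}r\Big)=X_i\big(z,\varepsilon w(\theta,z)\big)\qquad(z\in I,\ 1\le i\le r),$$
and set $Q^\varepsilon_w(\theta,\cdot)=Q$ elsewhere. This function is jointly smooth in $\varepsilon$ and both arguments. It equals $Q$ when $\varepsilon=0$, and also outside a fixed compact subset of $(0,1)$.

For small $\varepsilon$, the function $Q^\varepsilon_w(\theta,\cdot)$ therefore has positive derivative and is a quantile function. Let $g^\varepsilon_w(\theta,\cdot)$ be its density minus the projected density of $\lambda_r$. By the inverse function theorem, $g^\varepsilon_w$ is smooth, is supported in a fixed bounded set, and tends to zero in every $C^m$ norm as $\varepsilon\to0$.

Identity (8) gives $Q^\varepsilon_w(-\theta,\zeta)=-Q^\varepsilon_w(\theta,1-\zeta)$, which is the symmetry required in Lemma 1. Integrating (7) over $z$ gives the vanishing moments. Lemma 1 now yields $f^\varepsilon_w$, with $|f^\varepsilon_w|\le\lambda_r$ for all $w\in\mathcal A$ once $\varepsilon$ is small. Thus $\lambda_r+f^\varepsilon_w$ is a probability density with finite $p$-th moment, and its projections have the quantile functions $Q^\varepsilon_w(\theta,\cdot)$.

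Let $\rho_w$ be the image of this measure under $x\mapsto x/\varepsilon$. Then
$$F_{\rho_w,\rho_{w'}}(\theta)^p=\varepsilon^{-p}\int_I\frac1r\sum_i\big|X_i(z,\varepsilon w(\theta,z))-X_i(z,\varepsilon w'(\theta,z))\big|^p\,dz .$$
Part (a) follows from (9). Under the hypothesis of (b), at each point either $w=0$ or $w=w'$, so (6) gives equality. ∎

### A.3 Layers and Unseen Differences

**Lemma 3.** *Let $F\ge0$ be even and continuous on $\mathbb S^{d-1}$, and let $h>0$. There are smooth even functions $\chi_1,\dots,\chi_N\ge0$ with*
$$\sum_j\chi_j=1,\qquad\chi_jF\le h,\qquad\operatorname{supp}\chi_j\subset\{F\ge(j-3)h\}.$$

*Proof.* Choose a smooth even $\tilde F$ with $F<\tilde F\le F+h$. Let $b$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $j\ge1$ and $x\ge0$, put
$$\varphi_j(x)=\int_0^x\big[b(y/h-j+2)-b(y/h-j+1)\big]\,dy .$$
Then $0\le\varphi_j\le h$, and $\varphi_j(x)=0$ for $x\le(j-2)h$. The sum telescopes to $\sum_j\varphi_j(x)=x$. Take $\chi_j=\varphi_j(\tilde F)/\tilde F$. Only finitely many of these functions are nonzero. ∎

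The next lemma is the standard indistinguishability argument for local oracles [10]. It applies to law-driven schemes, and hence to cost-driven ones.

**Lemma 4.** *Let $D$ be the distance of a scheme. Suppose that $F_{\rho,\rho'}\le h$ and that $F_{\rho,\rho'}$ vanishes outside a closed set $S$. Then*
$$D(\rho,\rho')\le h\;\mathbb P\big(\text{the run on }(\rho,\rho)\text{ visits }S\big)^{1/p}.$$

*Proof.* Run the scheme on $(\rho,\rho')$ and on $(\rho,\rho)$ with the same seed. On the open set $S^c$ we have $\theta\sharp\rho'=\theta\sharp\rho$, so the two inputs give the same germs there. If the second run avoids $S$, induction on $t$ shows that the runs coincide. Their common output is at most $\text{Max-SW}^p_p(\rho,\rho)=0$. In every other case, the first run reports at most $h^p$. ∎

## B Proofs

### B.1 Proof of Theorem 1

First let $(\mu,\nu)$ be regular. Write $F=F_{\mu,\nu}$ and $Z=\max_tF(\theta^0_t)$. Fix $h,\tau>0$, take $u$ from (5), and take $\chi_1,\dots,\chi_N$ from Lemma 3. Apply Lemma 2 to
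$$w_0=0,\qquad w_j=(\chi_1+\dots+\chi_j)\,u\quad(1\le j\le N),$$
and call the resulting measures $\rho_0,\dots,\rho_N$.

By part (b), $F_{\rho_0,\rho_N}=F$. The scheme is cost-driven, so $D(\mu,\nu)=D(\rho_0,\rho_N)$.

By part (a), $F_{\rho_{j-1},\rho_j}\le(1+\tau)\chi_jF$. This profile is at most $(1+\tau)h$ and vanishes outside $\{F\ge(j-3)h\}$. The run on $(\rho_{j-1},\rho_{j-1})$ visits the idle directions. The triangle inequality and Lemma 4 therefore give
$$D(\mu,\nu)\le\sum_{j=1}^ND(\rho_{j-1},\rho_j)\le(1+\tau)\,h\sum_{j=1}^N\mathbb P\big(Z\ge(j-3)h\big)^{1/p}\le(1+\tau)\big(3h+\|Z\|_{p,1}\big).$$
Letting $h,\tau\to0$ proves (3) for regular pairs.

Since $D\le\text{Max-SW}_p\le W_p$, the triangle inequality makes $D$ continuous for $W_p$. The right side of (3) is continuous by (1). By density, (3) holds for all pairs.

Finally, suppose that $D$ is rotation invariant. The profile of $(R\sharp\mu,R\sharp\nu)$ is $F\circ R^{-1}$. Apply (3) to this pair and average over a Haar-distributed rotation $R$, independent of the seed. Jensen's inequality gives
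$$D(\mu,\nu)\le\int_0^\infty\mathbb P\Big(\max_tF(R^{-1}\theta^0_t)>s\Big)^{1/p}ds,$$
where the probability is over both $R$ and the seed. Each $R^{-1}\theta^0_t$ is uniform, so a union bound shows that the integral is at most $B_{p,T}(F)$. ∎

### B.2 Proof of Proposition 1

**(i)** A maximum of pseudometrics is a pseudometric, and Minkowski's inequality preserves this property under the $L^p$ average. If $\theta_1$ is uniform, the distance dominates $\mathrm{SW}_p$ and so separates measures. The directions are their own idle directions, which gives equality in (3) for $p=1$.

**(ii)** Let $e_1,\dots,e_T$ be orthonormal. Put $a_j=2^{1-j}$ for $j\le T$ and $a_{T+1}=0$, and define
$$\Phi(\mu,\nu)=\sum_{j=1}^T(a_j-a_{j+1})\max_{t\le j}F_{\mu,\nu}(e_t).$$
This is a pseudometric. The scheme draws $J\in\{1,\dots,T\}$ with $\mathbb P(J\ge j)=a_j^p$ and visits $e_1,\dots,e_J$.

- If the profile vanishes at all of these directions, it stays at $e_J$ and reports $0$.
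- Otherwise, let $i$ be the first index with $F_{\mu,\nu}(e_i)>0$. The scheme visits the remaining directions and reports $(\Phi/a_i)^p$.

The output is admissible because $\Phi\le a_i\max_tF_{\mu,\nu}(e_t)$. When $\Phi>0$, the second case has probability $a_i^p$. Hence $D=\Phi$.

The idle run gives $Z=\max_{t\le J}F_{\mu,\nu}(e_t)$, and
$$\mathbb P(Z>s)^{1/p}=\sum_j(a_j-a_{j+1})\,\mathbf 1\Big\{\max_{t\le j}F_{\mu,\nu}(e_t)>s\Big\}.$$
Integration in $s$ gives $\|Z\|_{p,1}=\Phi$. For a translation by $\sum_j2^{j-1}e_j$, we have $\Phi\ge T/2$ and $0<\mathbb EZ^p\le T$. ∎

### B.3 Proof of Theorem 2

First let $(\mu,\nu)$ be regular. Put $F=F_{\mu,\nu}$, $\bar F=\max F$, $Z=\max_tF(\theta^0_t)$ and
$$s_*=D(\mu,\nu)/\Lambda-3\varepsilon\bar F .$$
Suppose that $\mathbb P(Z\ge s_*)<1/2$. Then $s_*>0$, and there are $0<s<s'<s_*$ with $\mathbb P(Z\ge s)<1/2$.

Choose a smooth even $\chi$ with values in $[0,1]$, equal to $1$ on $\{F\ge s'\}$ and supported in $\{F>s\}$. Applying Lemma 2 to $0$, $(1-\chi)u$ and $u$ gives measures $\rho_0,\rho_1,\rho_2$ with
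$$F_{\rho_0,\rho_2}=F,\qquad F_{\rho_0,\rho_1}\le(1+\tau)s',\qquad F_{\rho_1,\rho_2}\le(1+\tau)\chi F .$$
We estimate the three sides of this triangle.

1. The estimator has the same output on $(\mu,\nu)$ and on $(\rho_0,\rho_2)$. Its two success events intersect, so $D(\mu,\nu)\le D(\rho_0,\rho_2)+2\varepsilon\bar F$.
2. Since $D\le\text{Max-SW}_p$, we have $D(\rho_0,\rho_1)\le(1+\tau)s'$.
3. On $(\rho_1,\rho_1)$, the estimator returns $0$ with probability at least $3/4$. With probability greater than $1/2$, this run avoids $\operatorname{supp}\chi$, and then it coincides with the run on $(\rho_1,\rho_2)$. The latter run succeeds with probability at least $3/4$. These three events intersect, so $D(\rho_1,\rho_2)\le(1+\tau)\varepsilon\bar F$.

Apply the relaxed triangle inequality and let $\tau\to0$. This gives
$$D(\mu,\nu)\le\Lambda(s'+\varepsilon\bar F)+2\varepsilon\bar F\le\Lambda(s'+3\varepsilon\bar F)<D(\mu,\nu),$$
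a contradiction.

For a general pair, approximate it by regular pairs. The function $D$ is lower semicontinuous, by assumption if $\Lambda>1$ and as in Appendix B.1 if $\Lambda=1$. Together with (1), this gives $\mathbb P(Z\ge s_*-\delta)\ge1/2$ for every $\delta>0$. Let $\delta\to0$.

If $D$ is rotation invariant, all rotations of the pair have the same $s_*$. Averaging over rotations and taking a union bound gives $T\,\mathcal U(F\ge s_*)\ge1/2$. Hence $T$ independent uniform directions hit $\{F\ge s_*\}$ with probability at least $1-e^{-1/2}>1/3$. ∎

### B.4 Proof of Theorem 3

A law-driven scheme may learn useful directions from the intermediate measures themselves. To prevent this, we superpose many rotated copies of the chain, so that $T$ directions cannot serve most of the copies. For $J\in\{0,\dots,N\}^M$, let $J[i{\to}j]$ denote $J$ with its $i$-th coordinate replaced by $j$.

**Lemma 5.** *Let $F$, $h$ and $\chi_1,\dots,\chi_N$ be as in Lemma 3, and let $D$ be as in Theorem 3. There are $M$ and rotations $R_1,\dots,R_M$ with the following property. Suppose that $c>0$ and that measures $\rho_J\in\mathcal P_p(\mathbb R^d)$, $J\in\{0,\dots,N\}^M$, satisfy*
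$$F_{\rho_{J[i\to j-1]},\,\rho_{J[i\to j]}}\le c\,(\chi_jF)\circ R_i^{-1}\qquad\text{for all }J,\ i\text{ and }1\le j\le N.\tag{10}$$
*Then, for some $i$ and $J$,*
$$D\big(\rho_{J[i\to0]},\rho_{J[i\to N]}\big)\le c\,\big(B_{p,T}(F)+5h\big).$$

*Proof.* Put $\psi_j=\min\{1,(F/h-j+4)_+\}$. This function is continuous, equals $1$ on $\operatorname{supp}\chi_j$, and satisfies $\int\psi_j\,d\mathcal U\le\mathcal U(F>(j-4)h)$.

Draw $R_1,\dots,R_M$ from Haar measure and $J_1,\dots,J_M$ uniformly from $\{0,\dots,N-1\}$, all independently. Set
$$\Delta=\max_{1\le j\le N}\ \sup_\theta\Big|\frac NM\sum_{i=1}^M\mathbf 1\{J_i=j-1\}\,\psi_j(R_i^{-1}\theta)-\int\psi_j\,d\mathcal U\Big| .$$
The summands are bounded and equicontinuous in $\theta$. The law of large numbers on a finite net shows that $\mathbb E\Delta\to0$ as $M\to\infty$. Choose $\alpha>0$ with $N(T\alpha)^{1/p}\le1$. Then fix $M$ and the rotations so that $\mathbb E_J\Delta\le\alpha$.

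Let $\pi_{ij}(J)$ be the probability that the run on $(\rho_J,\rho_J)$ visits $R_i(\operatorname{supp}\chi_j)$. The triangle inequality, (10) and Lemma 4 give
$$D\big(\rho_{J[i\to0]},\rho_{J[i\to N]}\big)\le ch\sum_{j=1}^N\pi_{ij}\big(J[i{\to}j-1]\big)^{1/p}.\tag{11}$$

For fixed $J$, the directions $\theta_t$ of the run on $(\rho_J,\rho_J)$ do not depend on $i$, and $\pi_{ij}(J)\le\sum_t\mathbb E\,\psi_j(R_i^{-1}\theta_t)$. Since the coordinates of $J$ are independent and uniform,
$$\frac1M\sum_i\mathbb E_J\,\pi_{ij}\big(J[i{\to}j-1]\big)=\mathbb E_J\Big[\frac NM\sum_i\mathbf 1\{J_i=j-1\}\,\pi_{ij}(J)\Big]\le T\Big(\int\psi_j\,d\mathcal U+\alpha\Big).$$
The left side is also at most $1$. By Jensen's inequality, the average of the right side of (11) over $i$ and $J$ is at most
$$ch\sum_{j=1}^N\min\{1,\,T\,\mathcal U(F>(j-4)h)\}^{1/p}+chN(T\alpha)^{1/p}\le c\,\big(B_{p,T}(F)+5h\big).$$
Some choice of $i$ and $J$ does at least as well as the average. ∎

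**Proof of (i).** Let $F=F_{\mu,\nu}$, take $u$ from (5), and extend it by zero in $z$. Fix $h,\tau>0$ and take $M$ and the rotations from Lemma 5. For $1\le i\le M$, define
$$u_i(\theta,z)=M^{1/p}\Big[u\big(\theta,2Mz-(i-1)\big)+u\big(\theta,2Mz-(2M-i)\big)\Big].$$
The two terms occupy the $i$-th and the $(2M+1-i)$-th of $2M$ equal subintervals of $(0,1)$. The reflection $z\mapsto1-z$ exchanges these subintervals, so $u_i\in\mathcal W$. Moreover, $[u_i]=F$, and the $u_i$ have disjoint supports in $z$.

Apply Lemma 2 to the fields
$$w_J(\theta,z)=\sum_{i=1}^M(\chi_1+\dots+\chi_{J_i})(R_i^{-1}\theta)\;u_i(R_i^{-1}\theta,z).$$
Part (a) gives (10) with $c=1+\tau$. Since the supports are disjoint, part (b) shows that $(\rho_{J[i\to0]},\rho_{J[i\to N]})$ has profile exactly $F\circ R_i^{-1}$.

Take the pair given by Lemma 5 and rotate it by $R_i^{-1}$. The new pair has profile $F$ and distance at most $(1+\tau)(B_{p,T}(F)+5h)$. Let $h,\tau\to0$.

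**Proof of (ii).** Assume first that $\mu$ and $\nu$ have smooth compactly supported densities and equal means. Put $F=F_{\mu,\nu}$, fix $h>0$, and take the $\chi_j$ and $R_i$ from Lemmas 3 and 5.

Let $g(\theta,\cdot)$ be the density of $\theta\sharp(\nu-\mu)$. Its moments of orders $0$ and $1$ vanish. Lemma 1 with $r=2$ gives functions $f_j$ with projections $(\chi_1+\dots+\chi_j)g$ and $|f_j|\le C\lambda_2$. By Fourier uniqueness, $f_0=0$ and $f_N$ is the density of $\nu-\mu$. Define
$$\rho_J=\Big(\lambda_2+\varepsilon\sum_{i=1}^Mf_{J_i}\circ R_i^{-1}\Big)dx .$$
For small $\varepsilon$, every $\rho_J$ belongs to $\mathcal P_1(\mathbb R^d)$ and dominates $\varepsilon R_i\sharp\mu$ for every $i$. The formula for $W_1$ in terms of distribution functions shows that (10) holds with equality for $c=\varepsilon$.

Take $i$ and $J$ from Lemma 5, and define the probability measure $\rho$ by
$$(1-\varepsilon)\rho=R_i^{-1}\sharp\rho_{J[i\to0]}-\varepsilon\mu .$$
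After rotation by $R_i^{-1}$, the selected pair is $(\varepsilon\mu+(1-\varepsilon)\rho,\ \varepsilon\nu+(1-\varepsilon)\rho)$. Its distance is at most $\varepsilon(B_{1,T}(F)+5h)$. Letting $h\to0$ proves the claim in this case.

For general $\mu,\nu$ and $\delta>0$, approximation and translation give $\mu',\nu'$ as above with
$$\omega:=W_1(\mu,\mu')+W_1(\nu,\nu')\le|m_\mu-m_\nu|+\delta .$$
By (1), replacing $(\mu,\nu)$ with $(\mu',\nu')$ changes $B_{1,T}$ by at most $\omega$. By the triangle inequality and $D\le W_1$, it changes the distance between the two mixtures by at most $\varepsilon\omega$, for every $\varepsilon$ and $\rho$. Let $\delta\to0$. ∎

### B.5 Proofs of Corollaries 1 and 2

The function $\theta\mapsto|P_E\theta|$ is $1$-Lipschitz and has mean at most $\sqrt{k/d}$. Concentration on the sphere gives $\mathcal U(|P_E\theta|>\sqrt{k/d}+x)\le2e^{-cdx^2}$ for a universal $c>0$. By (4),
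$$B_{p,T}(F_{\mu,\nu})\le\Big(\sqrt{\frac kd}+\int_0^\infty\min\{1,2Te^{-cdx^2}\}^{1/p}\,dx\Big)\,\text{Max-SW}_p(\mu,\nu).$$
The integral is at most $C_p\sqrt{\log(2T)/d}$. This proves the bound in Corollary 1, and its last assertion follows from Theorem 1.

The first assertion of Corollary 2 follows from (3) and a union bound over the $L$ starting points. For iMSW we have $L=1$. Let $v$ be a unit vector, and take $\mu=\delta_0$ and $\nu=\delta_{v/\eta}$, so that $F_{\mu,\nu}(\theta)=|\theta^\top v|/\eta$.

Almost surely, each update normalizes $\theta+\operatorname{sign}(\theta^\top v)\,v$. The component of this vector along $v$ has length at least $1$, and its orthogonal component has length at most $1$. Hence $|\theta_t^\top v|\ge1/\sqrt2$ for all $t\ge2$, and
$$\mathrm{MSW}_{p,T}(\mu,\nu)\ge\frac1{2\sqrt2\,\eta}.$$
The triangle inequality would force $\mathrm{MSW}_{p,T}(\mu,\nu)\le B_{p,1}(F_{\mu,\nu})\le C_p/(\eta\sqrt d)$. The two bounds are incompatible when $d>8C_p^2$. ∎
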